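# An elementary proof of the execution-time opacity dichotomy for one-clock parametric timed automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** A timed system is fully execution-time opaque when the runs that visit a private location have the same durations as the runs that avoid it. André, Arcile and Lefaucheux studied this property for one-clock parametric timed automata over dense time, with parameters in ℕ. They proved that the existence of an opaque parameter valuation is undecidable with sufficiently many parameters, whereas with one parameter all opaque valuations can be computed. Both results were derived from a separate theorem on parametric semi-linear sets. We give short direct proofs that use neither this theorem nor reachability synthesis. Undecidability follows from one small automaton and Hilbert's tenth problem. The one-parameter case reduces to ordinary Presburger arithmetic, because the first leak occurs at a polynomially bounded time. In the same setting, the proofs also cover weak opacity and recover the decidability of the existential variant.

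## 1 Introduction

The running time of a program can reveal which branch it took. *Execution-time opacity* (ET-opacity) [ALMS22] expresses the absence of such a leak in a timed automaton [AD94]. An attacker measures the duration of a run and tries to learn whether it passed through a private location. The system is *fully* ET-opaque if private and public runs have the same durations. It is *weakly* ET-opaque if every private duration is also a public one [ALLMS23].

In a parametric timed automaton (PTA) [AHV93], some timing constants are left unspecified. The *emptiness* problem FOE asks whether the set of parameter valuations ensuring full ET-opacity is empty. The *synthesis* problem FOS asks for that set. The main result of André, Arcile and Lefaucheux [AAL24] is that, for one clock, the status of these problems depends on the number of parameters.

### 1.1 Contributions

We give a new proof of this result [AAL24, Corollaries 1 and 2]. Throughout, there is one clock, time is dense, and parameters range over ℕ. Strict guards, invariants and arbitrary integer coefficients on parameters are all allowed.

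1. With one parameter, the fully ET-opaque valuations form a computable, ultimately periodic set. Hence **FOE is decidable and FOS can be solved** (Theorem 1).
2. For some fixed number of parameters, **FOE is undecidable** (Theorem 2).

Both proofs apply unchanged to weak ET-opacity, which [AAL24] leaves for future work. The decidability of the existential variant, for any number of parameters, takes a few more lines (Theorem 3).

The proof in [AAL24] runs reachability synthesis on a family of reset-free PTAs. It combines the results with operators on unions of polyhedra and rewrites them as *linear parametric semi-linear* (LpSl) sets. It then invokes a theorem of Lefaucheux [Lef24]: the existence of a valuation making two such sets equal is undecidable in general, and decidable for one parameter.

We replace this chain, including the theorem at its end, by three observations.

- In a sum of many numbers from an interval, all but two can be taken to be endpoints. This gives a normal form for durations.
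- In this form, the product of the periods is a common period. With one parameter, it therefore suffices to examine numbers with a bounded number of digits in base $p+2$.
- A single clock can make every duration opaque except finitely many chosen ones. Each of these tests a membership or non-membership condition, and three tests define $z=a(a+1)$.

Theorems 1 and 2 rely only on four classical results, recalled in Appendix A: those of Kleene, Alur–Dill, Presburger, and Davis–Putnam–Robinson–Matiyasevich.

### 1.2 Related works

Timed opacity with observable actions is undecidable [Cas09], which motivated the weaker attacker of [ALMS22]. The complexity of ET-opacity without parameters is settled in [DL26], which also uses the idea of checking different conditions at disjoint times.

The closest works are [AAL24] and [Lef24]. From [AAL24] we keep the decomposition of runs at clock resets, found earlier in [BR07], and the use of a regular expression over the resulting graph. Pushing loop durations to extreme values also appears there, over the integers, in the treatment of the existential variant. Dima [Dim01] gave a normal form for sets generated by intervals without parameters. The restriction to half-integer durations comes from [ALM23]. We quote [Lef24] as it is stated in [AAL24]. We have not consulted its proofs, and some elementary ingredients may be shared.

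Lemma 3 is the "base $t$" method of Chen, Li and Sam [CLS12], in the logical form used by Bogart, Goodrick and Woods [BGW17]. We prove the case that we need. The general theory of one-parametric Presburger arithmetic [Goo18, BGW17, MS25] must handle unbounded quantifiers, and Lemma 2 lets us do without it. Defining multiplication through $\mathrm{lcm}(a,a+1)$ is classical [Rob49].

Section 2 fixes the definitions, and Section 3 gives the normal form. Section 4 treats full and weak ET-opacity, and Section 5 the existential variant. Section 6 concludes. Complete proofs are in Appendix B.

## 2 Preliminaries

For $X,Y\subseteq\mathbb R_{\ge0}$ and $m\in\mathbb N$, let $X+Y=\{s+t\mid s\in X,\ t\in Y\}$ and $mX=\{mt\mid t\in X\}$. Let $X^*$ be the set of finite sums of elements of $X$, including $0$. A *half-integer* is a number $s/2$ with $s\in\mathbb N$.

### 2.1 Parametric timed automata

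Fix a clock $x$ and parameters $p_1,\dots,p_M$. A *valuation* $v$ assigns a natural number to each parameter. A *term* is an affine function of the parameters with integer coefficients. A *guard* is a conjunction of constraints $x\bowtie c$, where $c$ is a term and ${\bowtie}\in\{<,\le,=,\ge,>\}$.

**Definition 1 (One-clock PTA).** A one-clock PTA $\mathcal A$ has finitely many locations and edges. The locations include an initial one $\ell_0$, a private one $\ell_{priv}$ and a final one $\ell_f$. Each location carries a guard, called its *invariant*. Each edge carries a guard and may reset $x$.

Action labels play no role and are omitted. As in [AAL24], a one-clock PTA with $M$ parameters is called a $(1,0,M)$-PTA.

Substituting $v$ for the parameters gives a timed automaton $v(\mathcal A)$. Its states are the pairs of a location and a clock value in $\mathbb R_{\ge0}$ satisfying the invariant. A *step* lets some time $d\ge0$ elapse while the invariant holds, and then follows an edge whose guard holds to a new state. A *run* is a sequence of steps from $(\ell_0,0)$. Its *duration* is the sum of its delays.

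### 2.2 Execution-time opacity problems

A run is *complete* if it ends at its first visit to $\ell_f$. A complete run is *private* if it visits $\ell_{priv}$, and *public* if it does not visit $\ell_{priv}$ before its last state. Let $D^{priv}(v)$ and $D^{pub}(v)$ be the corresponding sets of durations.

**Definition 2 (ET-opacity).** The automaton $v(\mathcal A)$ is

- *fully ET-opaque* if $D^{priv}(v)=D^{pub}(v)$;
- *weakly ET-opaque* if $D^{priv}(v)\subseteq D^{pub}(v)$;
- *∃-ET-opaque* if $D^{priv}(v)\cap D^{pub}(v)\ne\emptyset$.

> **Emptiness problems (FOE, WOE, ∃OE)**
> INPUT: A PTA $\mathcal A$.
> PROBLEM: Decide whether no valuation makes $\mathcal A$ fully (respectively weakly, ∃-) ET-opaque.

> **Synthesis problem (FOS)**
> INPUT: A PTA $\mathcal A$.
> PROBLEM: Compute the set of valuations that make $\mathcal A$ fully ET-opaque.

## 3 A normal form for parametric execution times

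In this section the number of parameters is arbitrary.

**Definition 3 (Cell).** Let $T$ consist of $0$ and the terms occurring in $\mathcal A$. A *cell* is a nonempty set of valuations obtained by prescribing one of $c<c'$, $c=c'$, $c>c'$ for each pair $c,c'\in T$.

The cells form a finite partition of the valuations. They can be listed, since their nonemptiness is a Presburger question.

**Definition 4 (Normal form).** A *basic set* on a cell $C$ is an expression
$$J+m_1\mathbb N+\dots+m_n\mathbb N\qquad(n\ge0).$$
The *periods* $m_i$ are terms that are nonnegative on $C$. The interval $J$ has terms as endpoints, except that its right endpoint may be $\infty$, and each end is specified as open or closed. It must be a nonempty subset of $\mathbb R_{\ge0}$ at every valuation in $C$. A *normal form* is a finite, possibly empty, union of basic sets.

The following identity shows that iteration does not lead out of this class.

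**Lemma 1.** *Let $J\subseteq\mathbb R_{\ge0}$ be a nonempty interval, let $G=m_1\mathbb N+\dots+m_n\mathbb N$ with all $m_i\in\mathbb N$, and let $X=J+G$. If $J$ is unbounded, then $X^*=\{0\}\cup X$. If $J$ has finite endpoints $a\le b$, then*
$$X^*=\{0\}\ \cup\ X\ \cup\ (2J+a\mathbb N+b\mathbb N+G).$$

**Example 1.** Iterating a loop that has guard $p<x<p+1$ and resets $x$ produces the durations
$$\{0\}\ \cup\ (p,p+1)\ \cup\ \big((2p,2p+2)+p\mathbb N+(p+1)\mathbb N\big).$$

**Proposition 1.** *Given a one-clock PTA and a cell $C$, one can compute normal forms that evaluate to $D^{priv}(v)$ and $D^{pub}(v)$ at every $v\in C$.*

**Remark 1.** At a given valuation, a normal form is a union of intervals with integer or infinite endpoints. Each interval $(k,k+1)$ with $k\in\mathbb N$ is thus contained in it or disjoint from it. So a nonempty difference or intersection of two such sets contains a half-integer.

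## 4 Decidability and undecidability of FOE

### 4.1 Decidability for (1,0,1)-PTAs

We first bound the time at which a leak must appear.

**Lemma 2.** *Let $X$ and $Y$ be normal forms evaluated at a valuation of their cell. Suppose that they have $N$ periods in total, counted with repetition, and that $H\ge1$ bounds all their periods and finite endpoints. If $X\not\subseteq Y$, then $X\setminus Y$ contains a half-integer that is at most $H+(N+1)H^N$.*

With one parameter, this bound is a polynomial in that parameter. The next lemma exploits such bounds.

**Lemma 3 (after [CLS12, BGW17]).** *Fix $K\ge1$. Let $\varphi(B)$ be a formula whose only free variable is $B$, built from inequalities*
$$f_0(B)+\textstyle\sum_j f_j(B)\,y_j\ge0\qquad(f_j\in\mathbb Z[B])$$
*by Boolean connectives and quantifiers over integers $0\le y_j<B^K$. One can compute a Presburger formula equivalent to $\varphi(B)$ for all integers $B\ge2$.*

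**Theorem 1.** *For a $(1,0,1)$-PTA over dense time with its parameter in ℕ, the fully ET-opaque valuations form an effectively ultimately periodic set, and so do the weakly ET-opaque valuations. In particular, FOE and WOE are decidable for this class, and FOS can be solved.*

*Sketch of proof.* On each cell, opacity consists of one or two inclusions between normal forms. Lemma 2 bounds all quantifiers in these inclusions by a fixed power of $B=p+2$. Lemma 3 then gives a Presburger formula in $p$. See Appendix B.5. ∎

### 4.2 Undecidability for sufficiently many parameters

This subsection is independent of Sections 3 and 4.1.

A *positive test* is a condition $u\in c+a\mathbb N+b\mathbb N$, where $u,c,a,b$ are terms whose coefficients, including the constant, lie in ℕ. A *negative test* is the negation of such a condition.

**Definition 5 (Automaton of the tests).** Consider tests numbered $1,\dots,n$, the $i$-th having terms $u_i,c_i,a_i,b_i$. Put $h_i=nu_i+i$. The automaton of these tests has locations $\ell_0,\ell_{priv},\ell_f,q_1,\dots,q_n$, trivial invariants, and the following edges.

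| Edge | Guard | Resets $x$ |
|---|---|---|
| $\ell_0\to\ell_{priv}$ | true | no |
| $\ell_0\to\ell_f$ | $x\ne h_i$ for all $i$ | no |
| $\ell_{priv}\to\ell_f$ | $x\ne h_i$ for all negative tests $i$ | no |
| $\ell_0\to q_i$, if test $i$ is positive | $x=nc_i+i$ | yes |
| $\ell_{priv}\to q_i$, if test $i$ is negative | $x=nc_i+i$ | yes |
| $q_i\to q_i$ | $x=na_i$ | yes |
| $q_i\to q_i$ | $x=nb_i$ | yes |
| $q_i\to\ell_f$ | $x=0$ | no |

A guard with disequalities abbreviates parallel edges, one for each way of replacing every $\ne$ by $<$ or $>$.

**Proposition 2.** *In this automaton, at every valuation,*
$$D^{pub}\subseteq D^{priv}\qquad\text{and}\qquad D^{priv}\setminus D^{pub}=\{h_i\mid\text{test } i \text{ is false}\}.$$
*Hence full and weak ET-opacity are both equivalent to the conjunction of the tests.*

**Example 2.** For the single test $p\in2\mathbb N$, we get $D^{priv}=\mathbb R_{\ge0}$ and $D^{pub}=(\mathbb R_{\ge0}\setminus\{p+1\})\cup(1+2\mathbb N)$. The automaton is fully ET-opaque exactly when $p$ is even.

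**Lemma 4.** *For $a,z\in\mathbb N$, we have $z=a(a+1)$ if and only if*
$$z\in a+a\mathbb N,\qquad z\in(a+1)\mathbb N,\qquad z\notin(2a+1)+a\mathbb N+(a+1)\mathbb N.$$

**Theorem 2.** *There is a constant $M$ such that FOE and WOE are undecidable for $(1,0,M)$-PTAs over dense time with parameters in ℕ.*

*Sketch of proof.* Tests express linear equations and, by Lemma 4, multiplication. Proposition 2 therefore turns a Diophantine equation into an opacity question. See Appendix B.8. ∎

## 5 Decidability of ∃OE for arbitrarily many parameters

The normal form also yields [AAL24, Theorem 3].

**Theorem 3.** *∃OE is decidable for one-clock PTAs over dense time with any number of parameters in ℕ.*

*Sketch of proof.* Membership in $m\mathbb N$ is divisibility by $m$. So the existence of a half-integer common to two normal forms is an existential statement about addition and divisibility. See Appendix B.9. ∎

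## 6 Conclusion and perspectives

For one-clock PTAs over dense time with parameters in ℕ, we have proved the following results without the theory of parametric semi-linear sets.

| Parameters | FOE and WOE | ∃OE |
|---|---|---|
| one | decidable, with synthesis (Theorem 1) | decidable (Theorem 3) |
| sufficiently many | undecidable (Theorem 2) | decidable (Theorem 3) |

We have not revisited the complexity bounds given in [AAL24] for ∃OE, nor tried to minimize $M$. Our arguments do not settle FOE for two parameters. Proposition 1 and Lemma 2 still hold in that case, but Lemma 3 needs all coefficients to be polynomials in a single base.

## A Recalling the classical results

- **Kleene.** A regular expression for the language of a finite automaton can be computed.
- **Alur–Dill [AD94].** Location reachability is decidable for timed automata without parameters.
- **Presburger.** The first-order theory of $(\mathbb N;0,1,+,\le)$ is decidable. Each definable subset of ℕ is effectively ultimately periodic: a description as a finite set together with finitely many arithmetic progressions can be computed from the formula.
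- **Davis–Putnam–Robinson–Matiyasevich [Mat93].** For each computably enumerable $E\subseteq\mathbb N$, there are polynomials $Q,Q'$ with coefficients in ℕ such that $e\in E$ if and only if $Q(e,y_1,\dots,y_m)=Q'(e,y_1,\dots,y_m)$ has a solution in ℕ.
- **Bel'tyukov–Lipshitz [Bel76, Lip78]** (used only for Theorem 3). The existential theory of $(\mathbb N;0,1,+,\le,\mid)$, where $\mid$ is divisibility, is decidable.

## B Proofs of the results

### B.1 Proof of Lemma 1

By convexity, the sum of $k\ge1$ copies of $J$ is $kJ$. Since $G+G=G$, we have
$$X^*=\{0\}\cup\bigcup_{k\ge1}(kJ+G).$$
If $J$ is unbounded, then $kJ\subseteq J$ for all $k\ge1$, and we are done.

Otherwise, we claim that $(k+1)J=kJ+\{a,b\}$ for $k\ge2$. This is clear if $a=b$. If $a<b$, the intervals $kJ+a$ and $kJ+b$ overlap, because $ka+b<kb+a$. Their union is thus the interval from $(k+1)a$ to $(k+1)b$, with each end open or closed as in $J$. This proves the claim.

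By induction, $\bigcup_{k\ge2}kJ=2J+a\mathbb N+b\mathbb N$, which gives the identity. ∎

### B.2 Proof of Proposition 1

If $\ell_0=\ell_f$, each of the two sets is $\emptyset$ throughout $C$ or $\{0\}$ throughout $C$. Otherwise, delete the edges leaving $\ell_f$, and store in the locations a bit recording whether $\ell_{priv}$ has been visited. (No bit is needed if $\ell_{priv}=\ell_f$.) Each of the two sets is now the set $D$ of durations of the runs reaching a certain *target* location. The target is not initial and has no outgoing edge.

**Cutting at resets.** A *segment* is a sequence of steps that starts with $x=0$, whose last edge resets $x$ or enters the target, and whose other edges do neither. Its duration is the value of $x$ when its last edge is taken. Let $S_{\ell,\ell'}$ be the set of durations of segments from $\ell$ to $\ell'$. Runs to the target are exactly the concatenations of segments leading there from $\ell_0$. Hence
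$$D=\bigcup\,\big(S_{\ell_0,\ell_1}+\dots+S_{\ell_{r-1},\ell_r}\big),\tag{1}$$
where the union is over all sequences of locations from $\ell_0$ to the target.

**Each $S_{\ell,\ell'}$ has a normal form.** On $C$, the distinct nonnegative values of the terms in $T$ are given by fixed terms $0=c_0<\dots<c_k$. They cut $\mathbb R_{\ge0}$ into *regions* $\{c_i\}$, $(c_i,c_{i+1})$ and $(c_k,\infty)$.

Let $J$ be a region, let $v,v'\in C$, and let $d\in v(J)$ and $d'\in v'(J)$. There is an increasing, piecewise linear bijection $f$ of $\mathbb R$ with $f(v(c))=v'(c)$ for all $c\in T$ and $f(d)=d'$. It fixes $0$ and preserves all comparisons with terms. Applying $f$ to the clock values therefore turns a segment of $v(\mathcal A)$ of duration $d$ into a segment of $v'(\mathcal A)$ of duration $d'$, along the same edges.

So $S_{\ell,\ell'}$ is a union of regions, and these regions are the same throughout $C$. To decide whether $J$ is one of them, pick any $v\in C$ and ask for a segment whose last edge is taken with $x\in v(J)$. This is a reachability question in a timed automaton without parameters.

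**Closure.** Normal forms are effectively closed under three operations.

- *Union.* This is immediate.
- *Sum.* Sum distributes over union. To add two basic sets, concatenate their lists of periods and add their intervals. The endpoints add, and an end of the sum is closed exactly when both corresponding ends are closed.
- *Star.* Use $\emptyset^*=\{0\}$, the identity $(X\cup Y)^*=X^*+Y^*$, and Lemma 1.

By Kleene's theorem, with concatenation read as sum, (1) can be written as a finite expression in the sets $S_{\ell,\ell'}$ using these operations. Hence $D$ has a computable normal form. ∎

### B.3 Proof of Lemma 2

Let $P$ be the product of the nonzero periods, so that $1\le P\le H^N$. By Remark 1, $X\setminus Y$ has a least half-integer $t$. Suppose that $t>H+(N+1)P$. We show that every basic set $Z=J+\sum_i m_i\mathbb N$ of $X$ or $Y$ contains both or neither of $t$ and $t-P$. Then $t-P\in X\setminus Y$, contradicting the minimality of $t$.

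Both numbers exceed $H+NP$. If $J$ is unbounded, both lie in $J\subseteq Z$.

If $J$ is bounded, consider any element $u=y+\sum_i k_im_i$ of $Z$, with $y\in J$ and $k_i\in\mathbb N$, such that $u>H+NP$. Since $y\le H$ and the sum has at most $N$ summands, some $k_im_i$ exceeds $P$. Then $m_i$ is nonzero and divides $P$, and $k_i\pm P/m_i\in\mathbb N$. Hence $u\pm P\in Z$. Taking $u=t$ or $u=t-P$ proves the claim. ∎

### B.4 Proof of Lemma 3

Write each quantified variable as $y_j=\sum_{i<K}y_{j,i}B^i$, and quantify instead over its digits $0\le y_{j,i}<B$. These bounds are linear. Each inequality of $\varphi$ becomes
$$L_0+BL_1+\dots+B^rL_r\ge0,\tag{2}$$
where the $L_i$ are affine functions of the digits with constant integer coefficients.

We translate (2) into Presburger arithmetic by induction on $r$. For $r=0$ there is nothing to do. For $r\ge1$, let $\kappa$ be the sum of the absolute values of the coefficients of $L_0$, including its constant. Then $|L_0|\le\kappa B$, so $\lfloor L_0/B\rfloor$ lies between $-\kappa$ and $\kappa$. Dividing (2) by $B$ and rounding down shows that it is equivalent to
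$$\bigvee_{c=-\kappa}^{\kappa}\Big(cB\le L_0<(c+1)B\ \ \wedge\ \ (c+L_1)+BL_2+\dots+B^{r-1}L_r\ge0\Big).$$
In each disjunct $c$ is a constant, so the first conjunct is linear. The induction hypothesis applies to the second. ∎

### B.5 Proof of Theorem 1

Let $p$ be the parameter and put $B=p+2$. Fix a cell $C$, and let $X,Y$ be the two normal forms of Proposition 1, in either order. Let $N$ be their total number of periods.

Their periods and finite endpoints are at most $H=\gamma(p+1)$ for a computable integer $\gamma\ge1$. Since $2(H+(N+1)H^N)$ is a polynomial in $p$, we can compute $K$ such that it is smaller than $B^K$ for all $p\in\mathbb N$.

Let $Z=J+\sum_{i=1}^n m_i\mathbb N$ be a basic set, where $J$ has endpoints $a$ and $b$. For $p\in C$ and $s<B^K$, we have $s/2\in Z$ if and only if
$$\mathrm{in}_Z(s):\qquad\exists k_1,\dots,k_n<B^K\quad 2a\ \prec\ s-2\sum_i k_im_i\ \prec\ 2b.$$
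Here each $\prec$ is $<$ or $\le$ according to that end of $J$, and the right inequality is dropped if $b=\infty$. The bound on $k_i$ loses nothing: if $m_i\ge1$ then $k_i\le s$, and if $m_i=0$ we may take $k_i=0$.

By Lemma 2, for $p\in C$ the inclusion $X\subseteq Y$ is equivalent to
$$\forall s<B^K\quad\Big(\bigvee_{Z\text{ in }X}\mathrm{in}_Z(s)\ \Rightarrow\ \bigvee_{Z\text{ in }Y}\mathrm{in}_Z(s)\Big).$$
Substitute $p=B-2$, and rewrite each strict inequality $\alpha<\beta$ between integers as $\beta-\alpha-1\ge0$. Lemma 3 now applies and yields a Presburger formula in $B$, hence in $p$.

Weak ET-opacity is one such inclusion, and full ET-opacity is the conjunction of two. Conjoin the resulting formula with the constraints of $C$, and take the disjunction over all cells. This defines the required set of valuations in Presburger arithmetic, so the set is effectively ultimately periodic. ∎

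### B.6 Proof of Proposition 2

Fix a valuation. The integers $h_1,\dots,h_n$ are distinct modulo $n$. The complete runs through $q_i$ have exactly the durations
$$n(c_i+a_i\mathbb N+b_i\mathbb N)+i.$$
This set contains no $h_j$ with $j\ne i$. It contains $h_i$ if and only if $u_i\in c_i+a_i\mathbb N+b_i\mathbb N$.

Call the edges $\ell_0\to\ell_f$ and $\ell_{priv}\to\ell_f$ *direct*. When one of them is taken, $x$ equals the total elapsed time. There are three cases for a time $t\ge0$.

- *$t$ is none of the $h_i$.* The direct edges give both a public and a private run of duration $t$.
- *$t=h_i$ and test $i$ is positive.* A direct edge gives a private run of duration $t$. A public run of that duration must pass through $q_i$, and one exists exactly when the test is true.
- *$t=h_i$ and test $i$ is negative.* All direct edges are disabled, so a complete run of duration $t$ must pass through $q_i$ and is private. One exists exactly when the test is false. ∎

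### B.7 Proof of Lemma 4

If $a=0$, both sides say that $z=0$. Let $a\ge1$. The first two conditions say that $z$ is a positive common multiple of $a$ and $a+1$. The third says that $z$ is not of the form $ia+j(a+1)$ with $i,j\ge1$.

Let $z$ be a positive common multiple. If $z=ia+j(a+1)$ with $i,j\ge1$, then $ia=z-j(a+1)$ is a smaller positive common multiple. Conversely, a smaller positive common multiple $z'$ gives such a decomposition, namely $z=z'+(z-z')$. The three conditions therefore say that $z=\mathrm{lcm}(a,a+1)=a(a+1)$. ∎

### B.8 Proof of Theorem 2

Fix an undecidable, computably enumerable set $E$, with polynomials $Q,Q'$ as in Appendix A. Given $e\in\mathbb N$, consider the system
$$y_0=e,\qquad Q(y_0,\dots,y_m)=Q'(y_0,\dots,y_m).$$
Naming each intermediate product by a fresh unknown leaves linear equations and equations $w=yy'$. Replace each of the latter, using three fresh unknowns, by
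$$z_1=y(y+1),\qquad z_2=y'(y'+1),\qquad z_3=(y+y')(y+y'+1),\qquad z_3=z_1+z_2+2w.$$
This preserves solvability in ℕ, since the first three equations give $z_3=z_1+z_2+2yy'$.

Every equation now has the form $u=c$ or $z=a(a+1)$, where $u,c,a$ are terms with coefficients in ℕ. The first kind is the test $u\in c+0\mathbb N+0\mathbb N$. The second is a conjunction of three tests, by Lemma 4. The number $M$ of unknowns does not depend on $e$.

Take the unknowns as parameters and build the automaton of these tests. It is a $(1,0,M)$-PTA computable from $e$. By Proposition 2, some valuation makes it fully ET-opaque, or equivalently weakly ET-opaque, if and only if $e\in E$. ∎

### B.9 Proof of Theorem 3

By Proposition 1 and Remark 1, it suffices to decide the following for each cell $C$: are there $v\in C$ and $s\in\mathbb N$ such that $s/2$ lies in both normal forms?

For $v\in C$, we have $s/2\in J+\sum_{i=1}^n m_i\mathbb N$ if and only if
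$$\exists z_1,\dots,z_n\in\mathbb N\qquad\bigwedge_i\,(z_i=0\ \vee\ m_i\mid z_i)\ \ \wedge\ \ s-2\sum_i z_i\in2J.$$
The last conjunct and the constraints of $C$ are linear. Treat the parameters as existential variables, and name each $m_i$ by a further variable. The question becomes an existential sentence with addition and divisibility, which is decidable by the Bel'tyukov–Lipshitz theorem. ∎
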